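\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\SE}{\operatorname{SE}}
\DeclareMathOperator{\ad}{ad}
\newcommand{\T}{^{\top}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Global Pose Synchronization on $SE(3)$ over Switching Directed Networks: A Necessary and Sufficient Graph Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the directed networks on which rigid bodies can be synchronized globally, from relative poses, and uniformly over all link failures that leave a directed spanning tree in every time window of a given length. The links are sampled and the controllers are deterministic. Synchronization is possible if and only if the root component of the network can be reduced to single vertices by two operations: bypassing a vertex with one out-neighbor, and splitting at a cut vertex. On a reducible network, fully actuated bodies that know the network and the window length, share a clock and exchange messages can synchronize exponentially, with a polynomial time constant and with tolerance to small relative pose errors. On every other network, any controller, hybrid or not, can be forced to an attitude error of at least $120^\circ$ at any prescribed sampling time. The same criterion holds for quadrotor-type vehicles with exact measurements that include the vertical direction.
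\end{abstract}

\end{frontmatter}

\section{Introduction}
Teams of aerial or space vehicles often have to agree on a pose using relative measurements alone. Cameras and radios provide links that may work in one direction only and that fail from time to time. For agents in a vector space, the effect of such failures is well understood. Averaging converges globally and uniformly if the links active in each time window of a fixed length contain a directed spanning tree, whose root may change from window to window \citep{moreau,ren}. For rigid bodies on switching directed graphs, convergence is known for initial attitudes in a suitable ball \citep{thunberg} and, with auxiliary variables, for almost all initial conditions \citep{sarlette}.

Continuous feedback cannot stabilize an attitude globally \citep{bhat}, but hybrid feedback \citep{goebel} can. It gives global attitude synchronization on fixed undirected trees \citep{mayhew}. \citet{lin} obtained global pose synchronization on $\SE(3)$ on such trees with one switching variable per edge, and \citet{lin2} removed the velocity measurements. Both papers ask for an extension to general directed graphs and to underactuated bodies. Particular hybrid laws are known to fail on cycles \citep{mariano}, which does not tell whether a better law exists. For underactuated bodies on fixed directed graphs, \citet{roza} achieve global practical rendezvous of the positions.

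Limits that bind all algorithms come from distributed computing \citep{hs,hr}. In the wait-free shared-memory model, three processes cannot reach approximate agreement on a complex that is not simply connected; see \citet{albert} and \citet{rybicki} for general results. That idea underlies our negative result. In the shared-memory model, however, every process can read every other one, so these results do not say which networks are affected.

In this work, we answer that question for every directed graph of possible links, with sampled links and deterministic controllers (Theorem~\ref{thm:main}). The criterion is a graph reduction that can be run greedily in polynomial time. If it succeeds, it yields a globally exponentially convergent hybrid controller for agents that know the graph and the window length, communicate and share a clock. If it gets stuck, it yields an obstruction that memory, messages and hybrid switching cannot remove. The criterion depends on the directions of the links. It holds for some networks in which every pair of agents is linked, and it fails for a network of four agents whose reverse satisfies it. We also treat quadrotor-type vehicles, and we show that on two-way cycles of length at least six the obstruction persists without sampling or delay.

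\section{Preliminaries}
\subsection{Notations}
A pose is written $X=\mathcal{T}(R,p)\in\SE(3)$, with $R\in\SO(3)$ and $p\in\mathbb{R}^3$. For $w\in\mathbb{R}^3$, $w^\times$ is the matrix of the cross product with $w$. For $\xi=(\omega,v)\in\mathbb{R}^6$, let
\[
\xi^\wedge=\begin{bmatrix}\omega^\times&v\\ \mathbf{0}&0\end{bmatrix},\qquad
\ad_\xi=\begin{bmatrix}\omega^\times&\mathbf{0}\\ v^\times&\omega^\times\end{bmatrix}.
\]
The rotation angle $d(R,R')\in[0,\pi]$ of $R\T R'$ is a bi-invariant metric on $\SO(3)$. Its shortest geodesics are the curves $R\exp(\lambda w^\times)$, $\lambda\in[0,1]$, with $\|w\|\le\pi$. A ball of radius less than $\pi/2$ contains the shortest geodesic between any two of its points.

Let $\Pi:\mathbb{S}^3\to\SO(3)$ be the covering homomorphism from the unit quaternions, with kernel $\{\pm1\}$. A rotation by an angle $\theta<\pi$ has a unique \emph{short lift}, at spherical distance $\theta/2$ from $1$. Both lifts of a half-turn have square $-1$.

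\subsection{Graph Theory}
Graphs are finite and directed, without loops or repeated arcs. An arc $(j,i)$ carries information from $j$ to $i$. A \emph{root} is a vertex from which every vertex can be reached, and a graph with a root is \emph{rooted}. The roots of a rooted graph $\mathcal{G}$ form a set $\mathcal{V}_0$ that no arc enters. They induce a strongly connected graph $\mathcal{G}_0$, the \emph{root component}. The set of in-neighbors of $i$ in a graph $D$ is denoted by $D_i$.

\section{Problem Statement}
Consider $N\ge2$ rigid bodies, indexed by $\mathcal{V}=\{1,\dots,N\}$, with the fully actuated dynamics used in \citet{lin}:
\begin{equation}\label{eq:dyn}
\dot X_i=X_i\xi_i^\wedge,\qquad \mathbb{I}_i\dot\xi_i=\ad_{\xi_i}\T\mathbb{I}_i\xi_i+u_i .
\end{equation}
Here $X_i=\mathcal{T}(R_i,p_i)$, $\mathbb{I}_i=\operatorname{blkdiag}(J_i,m_iI_3)>0$, and $u_i=(\tau_i,f_i)\in\mathbb{R}^6$ collects the torque and the force.

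A rooted graph $\mathcal{G}$ on $\mathcal{V}$ lists the possible links. At the sampling time $t_k=kh$, where $h>0$ is fixed and arbitrary, the working links form a spanning subgraph $D(k)$ of $\mathcal{G}$. The agents do not know these subgraphs in advance. For an integer $T\ge1$, we use the standard connectivity condition.

\begin{assum}\label{as:root}
The union of any $T$ consecutive graphs $D(k)$ is rooted.
\end{assum}

Agent $i$ measures $\xi_i$ at all times. If $(j,i)\in D(k)$, then at $t_k$ it obtains the label $j$, the relative pose $X_i^{-1}X_j$, and a message. The message may contain the velocity history of $j$ and everything that $j$ received before $t_k$.

A \emph{controller} is any deterministic causal rule by which each agent computes its input and its messages from these data and the time, such that solutions exist for all $t\ge0$. The rule may depend on $i$, $\mathcal{G}$, $T$, $h$ and the inertias. No continuity is required, and memory and messages are unlimited. A set-valued hybrid law is covered by fixing its initial memory and a local rule for its choices.

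We say that the \emph{noise level} is $\sigma$ if each relative pose is measured as $X_i^{-1}X_j\mathcal{T}(E,n)$, with arbitrary errors satisfying $d(E,I_3)\le\sigma$ and $\|n\|\le\sigma$. Unless stated otherwise, $\sigma=0$. Define
\[
\varepsilon=\max_{i,j}d(R_i,R_j)+\max_{i,j}\|p_i-p_j\|,\quad e=\varepsilon+\max_i\|\xi_i\|.
\]
We call $\mathcal{G}$ \emph{$T$-synchronizable} if there are a controller and a class-$\mathcal{KL}$ function $\beta$ such that
\begin{equation}\label{eq:KL}
e(t)\le\beta(e(0),t),\qquad t\ge0,
\end{equation}
for all initial poses and velocities and all sequences satisfying Assumption~\ref{as:root}. Our objective is to find all such graphs.

\section{Reduction of the Link Graph}
\subsection{Reducible Graphs}
Let $H$ be a strongly connected graph with vertex set $S$. Consider two operations, each with a distinguished vertex $y$, called its \emph{gate}.
\begin{itemize}
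\item[1)] \emph{Bypass.} Suppose that $y$ is the only out-neighbor of a vertex $x$. Replace each arc $(j,x)$, $j\ne y$, by $(j,y)$, and delete $x$. We write $A=S\setminus\{x\}$ and $B=\{x\}$.
\item[2)] \emph{Split.} Suppose that $S=A\cup B$, $A\cap B=\{y\}$, $|A|,|B|\ge2$, and no arc joins $A\setminus\{y\}$ and $B\setminus\{y\}$ in either direction. Replace $H$ by the two graphs induced on $A$ and on $B$.
\end{itemize}
Both operations produce strongly connected graphs. The graphs obtained from $\mathcal{G}_0$ by repeated operations, including $\mathcal{G}_0$, are called \emph{pieces}. We call $\mathcal{G}$ \emph{reducible} if some sequence of operations leaves only one-vertex pieces. By induction, a piece with $n\ge2$ vertices admits at most $2n-3$ operations in total. Hence every sequence has fewer than $2N$ operations.

\begin{rem}
The bypass is the elimination step that characterizes graphs of Kelly-width at most two \citep{hunter,kintali}. Allowing splits gives a strictly larger class; see Section~\ref{sec:ex}.
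\end{rem}

A \emph{timed walk} is a walk whose arcs work at strictly increasing sampling times. A \emph{round} consists of $NT$ consecutive sampling times. For a given round, let $\mathcal{N}_i$ consist of $i$ and all agents with a timed walk to $i$ within that round.

\begin{lem}\label{lem:walk}
Under Assumption~\ref{as:root}, the following statements hold for every piece $H$ with vertex set $S$.
\begin{itemize}
\item[(a)] A walk of $\mathcal{G}$ with both ends in $S$ becomes a walk of $H$ when the vertices outside $S$ are erased and consecutive repetitions are merged.
\item[(b)] $\mathcal{N}_i\cap\mathcal{N}_j\neq\varnothing$ for all $i,j\in\mathcal{V}$.
\item[(c)] $\mathcal{N}_i\cap\mathcal{N}_j\cap S\ne\varnothing$ for all $i,j\in S$.
\end{itemize}
\end{lem}
\begin{pf}
Statement (a) holds for $\mathcal{G}_0$, since no arc enters $\mathcal{V}_0$. A bypass preserves it by construction. A split preserves it because an excursion from one side into the other starts and ends at $y$.

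Statement (b) is due to \citet{cfn15}; we recall the argument. Let $U$ and $U'$ be the sets of agents that reach $i$ and $j$, respectively, by timed walks in the last $n$ windows of length $T$. If they are disjoint, one of them misses a root of the union over the preceding window. An arc of that union enters this set, so the set grows when $n$ increases by one. Thus $U$ and $U'$ meet for some $n<N$.

For $\mathcal{G}_0$, (c) follows from (b), since $\mathcal{N}_i\subseteq\mathcal{V}_0$ for $i\in\mathcal{V}_0$. Suppose that (c) holds for a piece, and let $i,j$ belong to a piece obtained from it by one operation. If their common source lies outside the new piece, then by (a) its timed walks to $i$ and $j$ both visit $y$. In that case $y\in\mathcal{N}_i\cap\mathcal{N}_j$.
\end{pf}

\subsection{Lassos and Cores}
A \emph{lasso} is a subgraph in which each vertex has exactly one outgoing arc and some vertex reaches all the others. It consists of a path, possibly trivial, that leads into a cycle. Given a vertex set $C$, a \emph{$C$-lasso} is a lasso whose cycle contains at least two vertices of $C$. The part of a $C$-lasso $\Lambda$ that is reachable from a vertex $i$ is again a $C$-lasso, denoted by $\Lambda_i$.

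Two vertices of $C$ are \emph{linked without $m$} if they are the ends of a sequence in $C$ in which any two consecutive terms lie on a common $C$-lasso that avoids the vertex $m$. A \emph{core} of a rooted graph is a set $C$ of at least three roots such that, for every vertex $m$, any two vertices of $C\setminus\{m\}$ are linked without $m$.

\begin{lem}\label{lem:core}
If some piece has more than one vertex and admits neither operation, then $\mathcal{G}$ has a core.
\end{lem}
\begin{pf}
See Appendix~A.
\end{pf}

\section{Hybrid Pose Synchronization Scheme}
In this section $\mathcal{G}$ is reducible, and a complete reduction is fixed. The controller repeats three steps: stop, compute a target pose, and move to it. We first describe the computation, during which the bodies are at rest.

Agent $i$ stores an attitude $Z$ as $R_i\T Z$, a point $P$ as $R_i\T(P-p_i)$, and a geodesic $Z\exp(\lambda w^\times)$ as $(R_i\T Z,w)$. A receiver converts these data to its own frame with the measured relative pose. One transmission by $j$ displaces an attitude, or each point of a geodesic, by at most $\sigma$. It displaces a point $P$ by at most $\sigma(1+\|P-p_j\|)$.

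To \emph{flood} an item means that every agent of the network keeps the first copy it receives and sends it at all later sampling times. A kept copy has crossed fewer than $N$ links. For attitudes and geodesics its error is therefore at most $\nu:=N\sigma$.

For each piece of the reduction, we define a procedure that gives every vertex $i$ of the piece an attitude. A one-vertex piece returns $R_i$. Otherwise, let $S$ be the vertex set, and let $A,B,y$ describe the operation applied to the piece. First run the procedures on $A$ and on $B$, with results $Y_i$, $i\in A$, and $Y_i'$, $i\in B$. In a bypass, $Y'_x=R_x$. Then run the following \emph{merge} for $L=\lceil\log_2N\rceil+4$ rounds.
\begin{itemize}
\item[1)] The attitudes $Y_i$ and $Y_i'$ are flooded. As soon as the gate holds $Y'_y$ (in a split) or a copy of $Y_x'$ (in a bypass), it selects a shortest geodesic $\gamma$ from $Y_y$ to that attitude and floods $\gamma$.
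\item[2)] Each $i\in S$ holds a number $\lambda_i$ and a default attitude. Initially these are $0$ and $Y_i$ on $A$, and $1$ and $Y_i'$ on $S\setminus A$. In each round the current numbers are flooded. At its end, $i$ replaces $\lambda_i$ by the midpoint of the smallest and the largest of the numbers $\lambda_j$, $j\in\mathcal{N}_i\cap S$.
\item[3)] There is one exception. In a bypass, at the end of the first round with $\mathcal{N}_x\cap A\ne\varnothing$, agent $x$ picks $j\in\mathcal{N}_x\cap A$. It takes the number received from $j$ as $\lambda_x$, and its copy of $Y_j$ as its default.
\item[4)] Finally, $i$ returns $\gamma(\lambda_i)$, computed from its copy of $\gamma$. If it has no copy, it returns its default.
\end{itemize}
The targets $Z_i$, $i\in\mathcal{V}_0$, are the results for $\mathcal{G}_0$. They are flooded for one more round, and every other agent takes one of them as its target. It receives one by Lemma~\ref{lem:walk}(b).

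The target positions $P_i$ start at $p_i$. In each of $2N$ further rounds, they are flooded and $P_i$ is replaced by the mean of the points $P_j$, $j\in\mathcal{N}_i$.

\begin{rem}
The update of $\lambda_i$ is the amortized midpoint rule of \citet{cfn16}. The choice between two nearly equal ways of turning is made by the gate alone, much as each switching variable in \citet{lin} belongs to one end of an edge. The two operations are designed so that an agent needs to know this choice only after information has reached it through the gate.
\end{rem}

\begin{lem}\label{lem:target}
Let Assumption~\ref{as:root} hold and $\sigma\le1/(32N^2)$. The value $\varepsilon^+$ of $\varepsilon$ at the target poses $\mathcal{T}(Z_i,P_i)$ satisfies
\begin{equation}\label{eq:half}
\varepsilon^+\le\tfrac12\varepsilon+18N^2\sigma .
\end{equation}
Moreover, $d(Z_i,R_i)+\|P_i-p_i\|\le2\varepsilon+13N^2\sigma$ for all $i$.
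\end{lem}
\begin{pf}
Consider one merge, and a round that starts with all numbers in $[a,b]$. By Lemma~\ref{lem:walk}(c), any two agents of $S$ use a common number $\lambda$. Both midpoints then lie in $[(a+\lambda)/2,(b+\lambda)/2]$. The exceptional round, if any, keeps the numbers in $[a,b]$. The final numbers thus differ by at most $\eta:=2^{1-L}\le1/(8N)$.

Suppose that $i\in S$ ends without a copy of $\gamma$. We use Lemma~\ref{lem:walk}(a) to determine $\lambda_i$. In a split, no timed walk from $y$ reaches $i$ during the merge, so none from the other side does. Hence $\lambda_i$ keeps its initial value. In a bypass, a timed walk from $x$ to a vertex of $A$ visits $y$, and $\gamma$ follows the remainder of the walk. Thus, at any time, an agent of $A$ with a nonzero number holds $\gamma$. So $\lambda_i=0$ if $i\in A$. If $i=x$, all numbers that it received from $A$ were $0$. Then $\lambda_x=0$ if the exception occurred, and $\lambda_x=1$ otherwise.

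If the gate never selects a geodesic, let $\gamma$ denote any shortest geodesic from $Y_y$ to $Y_x'$. We have shown that the result of each $i\in S$ is within $\nu$ of one of the following:
\[
\gamma(\lambda_i);\qquad Y_j\ (j\in A),\text{ with }\lambda_i=0;\qquad Y_i',\text{ with }\lambda_i=1.
\]
Let $\delta_A,\delta_B,\delta_S$ be the diameters of the results on $A,B,S$, and let $|\gamma|$ be the length of $\gamma$. We have $d(Y_j,\gamma(0))\le\delta_A$ and $d(Y_i',\gamma(1))\le\delta_B+\nu$. Two defaults of the same kind are compared directly, and all other pairs along $\gamma$. This gives
\begin{equation}\label{eq:merge}
\delta_S\le\delta_A+\delta_B+\eta|\gamma|+3\nu .
\end{equation}

Put $\Delta=\max_{i,j}d(R_i,R_j)$ and $\Delta'=\Delta+4N\nu$. Suppose that $\Delta'<\pi/2$. By convexity, each merge increases by at most $2\nu$ the radius of a ball about $R_1$ containing all results and geodesics so far. All of them therefore lie within $\Delta'$ of $R_1$. It follows that $|\gamma|\le2\Delta'$ and $d(Z_i,R_i)\le2\Delta'+\nu\le2\Delta+9N^2\sigma$. If $\Delta'\ge\pi/2$, these bounds hold because $d\le\pi$. Summing \eqref{eq:merge} over fewer than $2N$ merges, and adding the last flood, we obtain
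\[
\max_{i,j}d(Z_i,Z_j)\le2N(2\eta\Delta'+3\nu)+2\nu\le\tfrac12\Delta+10N^2\sigma .
\]

Now put $\Delta_p=\max_{i,j}\|p_i-p_j\|$. Without noise, the points stay in the convex hull of the $p_i$. By Lemma~\ref{lem:walk}(b), any two means share a point with weight at least $1/N$. The final diameter is then at most $(1-1/N)^{2N}\Delta_p\le\Delta_p/4$. With noise, a transmission adds an error of at most $2\sigma(1+\Delta_p)$ as long as the accumulated error is at most $1+\Delta_p$. Taking means does not increase the largest error, and at most $2N^2$ transmissions occur in succession. The accumulated error thus never exceeds
\[
4N^2\sigma(1+\Delta_p)\le\Delta_p/8+4N^2\sigma .
\]
Hence $\|P_i-P_j\|\le\Delta_p/2+8N^2\sigma$ and $\|P_i-p_i\|\le2\Delta_p+4N^2\sigma$. Adding the attitude and position estimates proves the lemma.
\end{pf}

It remains to move the bodies. Given a target $\mathcal{T}(Z,P)$, choose $w$ with $\|w\|\le\pi$ and $Z=R(0)\exp(w^\times)$. For $t\in[0,h]$, let
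\begin{equation}\label{eq:steer}
\begin{aligned}
R(t)&=R(0)\exp(\alpha_1(t)\omega(0)^\times)\exp(\alpha_2(t)w^\times),\\
p(t)&=p(0)+\alpha_1(t)R(0)v(0)+\alpha_2(t)(P-p(0)),
\end{aligned}
\end{equation}
where $\alpha_1(t)=t(1-t/h)^2$ and $\alpha_2(t)=3(t/h)^2-2(t/h)^3$. This motion starts with velocity $\xi(0)$ and ends at rest at the target. Its body velocity depends only on $\xi(0)$ and on the target expressed in the body frame. The agent can therefore apply the input $u=\mathbb{I}\dot\xi-\ad_\xi\T\mathbb{I}\xi$ that produces it.

In the first sampling interval of a period, each body uses \eqref{eq:steer} to come to rest at its current pose. The targets are then computed in $O(N\log N)$ rounds. In the last interval each body uses \eqref{eq:steer} to reach its target, and all stored data are erased. A period has a fixed number $K=O(TN^2\log N)$ of sampling intervals.

\begin{thm}\label{thm:pos}
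Let $\mathcal{G}$ be reducible, let Assumption~\ref{as:root} hold, and let $\sigma\le1/(32N^2)$. For all initial poses and velocities, the controller above gives
\begin{equation}\label{eq:exp}
e(t)\le c\,\big(2^{-t/(Kh)}e(0)+N^2\sigma\big),\qquad t\ge0,
\end{equation}
where $c$ depends only on $h$.
\end{thm}
\begin{pf}
By \eqref{eq:half}, $\varepsilon(nKh)\le2^{-n}\varepsilon(0)+36N^2\sigma$. All velocities vanish at the times $nKh$, $n\ge1$. Along \eqref{eq:steer}, the displacement and the velocity are bounded by a multiple of $\|\xi(0)\|+\|w\|+\|P-p(0)\|$ that depends only on $h$. By Lemma~\ref{lem:target}, during the period that starts at $nKh$, $e(t)$ is at most such a multiple of $e(nKh)+N^2\sigma$. This proves \eqref{eq:exp}.
\end{pf}

\section{Obstruction and Main Result}
\subsection{Scenarios and Views}
Fix a half-turn $Q\in\SO(3)$. A \emph{scenario} of length $r$ is a list $s=(a,D(0),\dots,D(r-1))$, where $a\in\{0,1\}^N$ and each $D(k)$ is a rooted spanning subgraph of $\mathcal{G}$. We write $sD$ for $s$ followed by $D$, and $\bar s$ for $s$ with all the bits $a_i$ flipped. The \emph{view} $s_i$ of agent $i$ is $a_i$ if $r=0$, and is defined recursively by
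\[
(sD)_i=\big(s_i,\ \{(j,s_j):j\in D_i\}\big).
\]

\begin{lem}\label{lem:obs}
Let $C$ be a core of $\mathcal{G}$ and let $n\ge0$. For $i\in C$ and scenarios $s$ of length $n$, let $z_i(s)\in\SO(3)$ depend only on $s_i$ and satisfy $z_i(\bar s)=Qz_i(s)$. Then $d(z_i(s),z_j(s))\ge2\pi/3$ for some $s$ and some $i,j\in C$.
\end{lem}
\begin{pf}
Assume that all these distances are less than $2\pi/3$. We lift the relative attitudes to quaternions and carry the lifts backward to time zero.

For $i\in C$ and a set $U$ of in-neighbors of $i$, let $\mathcal{G}^{i,U}$ be $\mathcal{G}$ with the arcs into $i$ restricted to those from $U$. This graph is rooted at $i$. Extend $z_i$ to shorter scenarios by $z_i(s)=z_i(s\mathcal{G}^{i,\varnothing})$. It still depends only on $s_i$, and $z_i(\bar s)=Qz_i(s)$.

For $r=n,\dots,0$, we construct $q_{ij}(s)\in\mathbb{S}^3$, for $i,j\in C$ and scenarios of length $r$, such that:
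\begin{itemize}
\item[(P1)] $q_{ij}(s)q_{jl}(s)=q_{il}(s)$;
\item[(P2)] $\Pi(q_{ij}(s))=z_i(s)\T z_j(s)$;
\item[(P3)] $q_{ij}(\bar s)=q_{ij}(s)$;
\item[(P4)] if $i,j$ lie on a $C$-lasso $\Lambda$, then $q_{ij}(s)$ is determined by the views of the vertices of $\Lambda$.
\end{itemize}
Since $C$ is a core, (P1) and (P4) imply:
\begin{itemize}
\item[(P5)] two scenarios whose views differ only at an agent $m\notin\{i,j\}$ have the same $q_{ij}$.
\end{itemize}

\emph{Step 1: the final time.} For $r=n$, take the short lift of $z_i\T z_j$. The product $q_{ij}q_{jl}q_{li}$ equals $\pm1$. Each factor is at spherical distance less than $\pi/3$ from $1$, so the product is $1$. Since $q_{li}=q_{il}^{-1}$, this gives (P1). Properties (P2)--(P4) are immediate.

\emph{Step 2: separating the agents.} Suppose that the lifts exist for length $r+1$, and fix $s$ of length $r$. In a rooted graph $D$, restore all arcs of $\mathcal{G}$ into an agent $m\notin\{i,j\}$. The graph remains rooted, and only the view $(sD)_m$ changes. Doing this for each such $m$ in turn, we see from (P5) that
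\begin{equation}\label{eq:two}
q_{ij}(sD)\text{ depends on }D\text{ only through }D_i\text{ and }D_j.
\end{equation}
Fix $o\in C$. For $i\in C$, choose $l\in C\setminus\{i\}$ and put
\[
\varphi_i(U)=q_{ol}(s\mathcal{G})\,q_{li}(s\mathcal{G}^{i,U}).
\]
For another choice $l'$, \eqref{eq:two} gives $q_{ll'}(s\mathcal{G}^{i,U})=q_{ll'}(s\mathcal{G})$. By (P1), $\varphi_i(U)$ is therefore independent of $l$.

Let $D$ be rooted and $i\ne j$. Since $|C|\ge3$, there is $l\in C\setminus\{i,j\}$. Let $D'$ be $D$ with all arcs into $l$ restored. By \eqref{eq:two} and (P1),
\begin{align}
q_{ij}(sD)&=q_{li}(sD')^{-1}q_{lj}(sD')\nonumber\\
&=q_{li}(s\mathcal{G}^{i,D_i})^{-1}q_{lj}(s\mathcal{G}^{j,D_j})\nonumber\\
&=\varphi_i(D_i)^{-1}\varphi_j(D_j).\label{eq:sep}
\end{align}
Define $q_{ij}(s)=\varphi_i(\varnothing)^{-1}\varphi_j(\varnothing)$. Then (P1) holds, and (P3) is inherited from length $r+1$. An agent $l\ne i$ has the same view in $s\mathcal{G}$ and in $s\mathcal{G}^{i,\varnothing}$. Hence $\Pi(\varphi_i(\varnothing))=z_o(s\mathcal{G})\T z_i(s)$, which gives (P2).

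\emph{Step 3: locality along a lasso.} Let $\Lambda$ be a $C$-lasso. By (P1), it suffices to prove (P4) when $j$ is the first core vertex after $i$ on $\Lambda$. Let $l$ be the first core vertex after $j$. The cycle contains two core vertices, so $j\ne i$ and $l\ne j$. The case $l=i$ is allowed.

For $x\in\{i,j\}$, define a graph $D^x$ as follows. The arcs into vertices of $\Lambda_x$ are exactly the arcs of $\Lambda_x$. Every other vertex keeps all its incoming arcs of $\mathcal{G}$. Let $\hat D^x$ be $D^x$ without the arcs into $x$. Both graphs are rooted at $x$. Indeed, $x$ reaches all of $\Lambda_x$ along the lasso. For any other vertex, take a path to it from $x$ in $\mathcal{G}$; the part after its last visit to $\Lambda_x$ lies in both graphs.

An arc of $\Lambda_i$ that is not in $\Lambda_j$ lies on the path from $i$ to $j$, so it does not end at $l$. Thus $D^i_l=D^j_l$, and \eqref{eq:sep} telescopes to
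\[
q_{ij}(s)=q_{ij}(s\hat D^i)\;q_{jl}(sD^i)\;q_{lj}(s\hat D^j).
\]
By (P4) for length $r+1$, the first two factors are determined by the new views on $\Lambda_i$, and the third by the new views on $\Lambda_j$. In the graphs concerned, these lassos receive nothing from outside. So all three factors are determined by the views of $s$ on $\Lambda$. This proves (P4) and completes the construction.

\emph{Step 4: the initial time.} For $r=0$, a scenario is a bit vector $a$. By (P5), $q_{ij}(a)$ depends only on $a_i$ and $a_j$. Label three core vertices $1,2,3$. Let $\zeta_1$ be a lift of $z_1(\mathbf{0})$, and put $\zeta_j=\zeta_1q_{1j}(\mathbf{0})$, which is a lift of $z_j(\mathbf{0})$. The quaternions $b_{ij}(a)=\zeta_iq_{ij}(a)\zeta_j^{-1}$ satisfy
\[
b_{12}b_{23}=b_{13},\quad b_{ij}(\mathbf{0})=1,\quad \Pi(b_{ij}(a))=Q^{a_i+a_j}.
\]
By (P3), $b_{ij}(a)=1$ if $a_i=a_j$, and $b_{ij}(a)$ is a fixed lift $\kappa_{ij}$ of $Q$ otherwise. Taking $(a_1,a_2,a_3)=(1,0,0)$, $(0,0,1)$ and $(0,1,0)$ gives
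\[
\kappa_{12}=\kappa_{13},\qquad\kappa_{23}=\kappa_{13},\qquad\kappa_{12}\kappa_{23}=1 .
\]
Thus $\kappa_{13}^2=1$. But a lift of a half-turn has square $-1$, a contradiction.
\end{pf}

\subsection{The Graph Condition}
\begin{thm}\label{thm:neg}
Let $\mathcal{G}$ have a core, and consider any controller. Restrict the initial states to $R_i(0)\in\{I_3,Q\}$, $p_i(0)=\mathbf{0}$, $\xi_i(0)=\mathbf{0}$, and the sequences to those in which every $D(k)$ is rooted.
\begin{itemize}
\item[(a)] For every $n$, some initial state and some sequence give $\max_{i,j}d(R_i(t_n),R_j(t_n))\ge2\pi/3$.
\item[(b)] There are an initial state and a single infinite sequence such that each of its finite prefixes has a continuation that gives an attitude error of at least $2\pi/3$, at the end of the prefix or later.
\end{itemize}
\end{thm}
\begin{pf}
In the scenario $s$, let $R_i(0)=Q^{a_i}$. By induction on $r$, the motion of $i$ on $[0,t_r]$ and all data that it receives before $t_r$ are determined by its view of length $r$. Multiplying all poses on the left by $\mathcal{T}(Q,\mathbf{0})$ preserves \eqref{eq:dyn} and all measurements. Thus $z_i(s)=R_i(t_n)$ satisfies the hypotheses of Lemma~\ref{lem:obs}, which gives (a).

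The prefixes of the scenarios found in (a) form an infinite forest with finitely many nodes of each length. K\"onig's lemma gives an infinite branch, which proves (b).
\end{pf}

Now we can state the main result.

\begin{thm}\label{thm:main}
For every rooted graph $\mathcal{G}$, every $h>0$ and every $T\ge1$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\mathcal{G}$ is $T$-synchronizable;
\item[(ii)] $\mathcal{G}$ has no core;
\item[(iii)] every maximal sequence of bypasses and splits leaves only one-vertex pieces;
\item[(iv)] $\mathcal{G}$ is reducible.
\end{itemize}
In particular, (i) can be decided in polynomial time.
\end{thm}
\begin{pf}
The sequences in Theorem~\ref{thm:neg} satisfy Assumption~\ref{as:root} for every $T$, and its initial states have $e(0)\le\pi$. Its part (a) contradicts \eqref{eq:KL} for large $n$, so (i) implies (ii). By Lemma~\ref{lem:core}, (ii) implies (iii), which implies (iv). Theorem~\ref{thm:pos} with $\sigma=0$ shows that (iv) implies (i). To test (i), apply operations in any order. There are fewer than $2N$ of them, and each is found by inspecting out-degrees and cut vertices.
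\end{pf}

\begin{rem}
Dropping the uniform convergence rate does not help if stability is kept. Suppose that a set of synchronized closed-loop states attracts every solution and is stable, uniformly in the initial time and the sequence. Then each solution reaches a time from which no continuation produces an error of $2\pi/3$. Theorem~\ref{thm:neg}(b) excludes this. Convergence without stability is a different problem: the algorithms of \citet{minmax} eventually agree on one of the initial values under Assumption~\ref{as:root}, with no bound on the time.
\end{rem}

\subsection{Underactuated Bodies and Unsampled Links}
For a quadrotor-type vehicle, the torque in \eqref{eq:dyn} is free, and the force is
\begin{equation}\label{eq:quad}
f_i=F_i\mathbf{e}_3-m_ig\,R_i\T\mathbf{e}_3,\qquad F_i\ge0,
\end{equation}
where $\mathbf{e}_3=(0,0,1)$ and $g>0$. Let each vehicle also measure $R_i\T\mathbf{e}_3$. It can remain at rest only when upright, so we add to $e$ the largest angle between $R_i\mathbf{e}_3$ and $\mathbf{e}_3$.

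\begin{cor}
Theorem~\ref{thm:main} holds for the vehicles \eqref{eq:quad}. On reducible graphs, \eqref{eq:exp} holds for $\sigma=0$, with $c$ depending on $h$ and $g$.
\end{cor}
\begin{pf}
A half-turn $Q$ about $\mathbf{e}_3$ preserves \eqref{eq:quad} and the additional measurement. Theorem~\ref{thm:neg} thus holds with this $Q$.

For the converse, let each vehicle stop at its current position, with its attitude made upright by a shortest rotation. It hovers during the computation. All attitudes entering the merges are then rotations about $\mathbf{e}_3$. So are the points of the shortest geodesics between them, and hence the targets.

We need a substitute for \eqref{eq:steer} that reaches an upright target at rest in time $h$. Its displacement and velocity must be $O(\varrho)$, where $\varrho=\|\xi(0)\|+\|w\|+\|P-p(0)\|$. With inputs $F_i/m_i$ and $\dot\omega_i$, the linearization at hover consists of four chains of integrators and is controllable. For $\varrho$ below some $\varrho_0>0$, the implicit function theorem gives such a motion with inputs within $O(\varrho)$ of the hover inputs. In particular, $F_i>0$.

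For $\varrho\ge\varrho_0$, divide $[0,h]$ into five equal parts. In the second and the fourth, hold the attitude and apply a constant thrust. The terminal conditions on $p$ and $\dot p$ determine the two inertial thrust vectors by a nonsingular linear system. In the other three parts, set $F_i=0$ and turn to the next required attitude by the first line of \eqref{eq:steer}, with $h/5$ in place of $h$. The displacement and the velocity are $O(1+\varrho)=O(\varrho)$. The proof of Theorem~\ref{thm:pos} now applies.
\end{pf}

The controllers in \citet{lin} use their links continuously. We call a link $(j,i)$ \emph{unsampled} if, while it works, $i$ has instantaneous access to $X_i^{-1}X_j$ and to everything known to $j$.

\begin{prop}
Suppose that $\mathcal{G}_0$ contains a cycle of length at least six together with its reverse, and that the links are unsampled. Fix any controller and any $h>0$. For arbitrarily large $t$, an attitude error of at least $2\pi/3$ at time $t$ can be forced from the initial states of Theorem~\ref{thm:neg}. The graph can be taken constant, with at most one arc, on each $[t_k,t_{k+1})$, and such that Assumption~\ref{as:root} holds with $T=4N$.
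\end{prop}
\begin{pf}
Label three pairwise nonconsecutive vertices of the cycle $1,2,3$. They cut it into three segments with nonempty interiors. Given a rooted graph $D$ on $\{1,2,3\}$, form a block of intervals as follows, using one interval per arc.
\begin{itemize}
\item[1)] For each ordered pair $(j,i)$ of these vertices, activate in order all arcs of the segment from $j$ to $i$ except the last.
\item[2)] For each such pair, activate the last arc if $(j,i)\in D$, and no arc otherwise.
\item[3)] Activate the arcs of a fixed forest leading from the cycle to all other vertices.
\end{itemize}
A block has a fixed number of intervals, at most $2N$, and its union is rooted. Any succession of blocks therefore satisfies Assumption~\ref{as:root} with $T=4N$.

Consider a scenario of the complete graph on $\{1,2,3\}$. Give the interior agents of each segment the initial attitude of one fixed end of that segment. Agents off the cycle are never heard on it. The agents between $i$ and $j$ hear only each other, $i$ and $j$. They do so in stage 1), before $i$ and $j$ hear anything in that block. Their histories are thus determined by the views of $i$ and $j$ at the start of the block. Agent $i$ hears them only if $j\in D_i$.

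By induction, $R_i$ after $n$ blocks depends only on the view $s_i$, and flipping the bits multiplies it by $Q$. The set $\{1,2,3\}$ is a core of the complete graph, so Lemma~\ref{lem:obs} applies.
\end{pf}

\section{Examples}\label{sec:ex}
We illustrate Theorem~\ref{thm:main} on strongly connected graphs.

\emph{Cyclic pursuit.} If one vertex $y$ meets all cycles, the graph is reducible. Indeed, the rest is acyclic and has a vertex whose only out-neighbor is $y$, and bypassing that vertex preserves the hypothesis. This covers the ring in which each agent observes the next one. If each agent may observe the next two, neither operation applies. Additional links can thus destroy synchronizability, because Assumption~\ref{as:root} then admits more sequences. For $N\ge5$ this last graph has no two-way link.

\emph{Dense graphs.} Take the arcs $(i,i+1)$ and all arcs $(j,i)$ with $j>i$. Every pair of agents is linked, and bypassing $1,2,\dots,N-1$ in turn reduces the graph.

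\emph{Reversal.} Add the arcs $(1,3)$ and $(4,2)$ to the two-way path $1,2,3,4$. This is the graph $N_4$ of \citet{kintali}. It admits neither operation, so it is not synchronizable. In its reverse, one can bypass $1$, $4$ and $2$, so the reverse is synchronizable. Hence no property of the underlying undirected graph decides the problem.

\emph{The need for splits.} Add the arc $(3,1)$ to the two-way path $1,2,3$, and glue two copies at vertex $1$. This is the graph $M_5$ of \citet{kintali}. It admits no bypass, but after one split both halves reduce by bypasses.

\emph{Two-way graphs.} Suppose that every arc has its reverse. A tree reduces by bypassing leaves. Otherwise, splitting leaves a block with at least three vertices, which admits neither operation. In this special case the criterion is the acyclicity assumed by \citet{lin} for fixed links.

\section{Conclusion}
For sampled links under Assumption~\ref{as:root}, a greedy reduction decides whether a directed network admits uniform global pose synchronization by a deterministic controller. The answer is the same for fully actuated bodies and for quadrotor-type vehicles. The controller given here uses a common clock, knowledge of the graph, the window length and the inertias, and inputs without prescribed bounds. Whether these resources can be reduced is left open. So is the exact criterion for unsampled links, for which we proved only an obstruction.

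\appendix
\section{Proof of Lemma \ref{lem:core}}
Let $H$ be a piece with more than one vertex that admits neither operation, and let $C$ be its vertex set. Every vertex has at least two out-neighbors, so $|C|\ge3$. Delete any vertex $m$. Each remaining vertex still has an out-neighbor, so each remaining arc extends to a $C$-lasso that avoids $m$. Since $H$ admits no split, the remaining graph is connected when directions are ignored. Thus $C$ is a core of $H$.

We show that $C$ remains a core when the operations are undone. Any two vertices of a core are linked without a third core vertex. The lassos used for this avoid all vertices outside the current piece. Hence a core of a piece is a core of any graph that contains the piece as a subgraph and in which its vertices are roots. This handles splits and the passage from $\mathcal{G}_0$ to $\mathcal{G}$.

Now let $H'$ arise from $H$ by bypassing $x$ with gate $y$, and let $C$ be a core of $H'$. Every arc of $H'$ that is not in $H$ has the form $(j,y)$. In a $C$-lasso of $H'$, replace each such arc by $(j,x)$ and $(x,y)$. The result is a $C$-lasso of $H$ with the same vertices, apart from possibly $x$. This gives the required links without $m$ for every $m\neq x$.

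Let $m=x$. The $C$-lassos of $H'$ that avoid $y$ are $C$-lassos of $H$ that avoid $x$. They link all vertices of $C\setminus\{y\}$. It remains to link $y$ to these vertices when $y\in C$.

In that case $y$ lies on a $C$-lasso of $H'$. Take the path along it from $y$ to the next core vertex $j$, which differs from $y$. Since $|C\setminus\{y\}|\ge2$, the vertex $j$ lies on a $C$-lasso $\Lambda$ of $H'$ that avoids $y$. Follow the path until it first meets $\Lambda_j$, and then follow $\Lambda_j$. This gives a $C$-lasso with no arc into $y$. It is therefore a $C$-lasso of $H$ that avoids $x$. It contains $y$ and a vertex of $C\setminus\{y\}$, as required.

\begin{thebibliography}{99}

\bibitem[Albert and Rajsbaum(2026)]{albert}
A.~Albert and S.~Rajsbaum. Solving approximate agreement on continuous and discrete spaces. arXiv:2606.23260, 2026.

\bibitem[Bhat and Bernstein(2000)]{bhat}
S.P. Bhat and D.S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems \& Control Letters}, 39(1), 2000.

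\bibitem[Charron-Bost et~al.(2015)]{cfn15}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. In \emph{Proc. ICALP}, 2015. arXiv:1408.0620.

\bibitem[Charron-Bost et~al.(2016)]{cfn16}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Fast, robust, quantizable approximate consensus. In \emph{Proc. ICALP}, 2016.

\bibitem[Charron-Bost and Moran(2019)]{minmax}
B.~Charron-Bost and S.~Moran. MinMax algorithms for stabilizing consensus. arXiv:1906.09073, 2019.

\bibitem[Goebel et~al.(2009)]{goebel}
R.~Goebel, R.G. Sanfelice, and A.R. Teel. Hybrid dynamical systems. \emph{IEEE Control Systems Magazine}, 29(2), 2009.

\bibitem[Herlihy and Rajsbaum(2003)]{hr}
M.~Herlihy and S.~Rajsbaum. A classification of wait-free loop agreement tasks. \emph{Theoretical Computer Science}, 291(1), 2003.

\bibitem[Herlihy and Shavit(1999)]{hs}
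M.~Herlihy and N.~Shavit. The topological structure of asynchronous computability. \emph{Journal of the ACM}, 46(6), 1999.

\bibitem[Hunter and Kreutzer(2008)]{hunter}
P.~Hunter and S.~Kreutzer. Digraph measures: Kelly decompositions, games, and orderings. \emph{Theoretical Computer Science}, 399(3), 2008.

\bibitem[Kintali and Zhang(2013)]{kintali}
S.~Kintali and Q.~Zhang. Forbidden directed minors and Kelly-width. arXiv:1308.5170, 2013.

\bibitem[Lin et~al.(2026a)]{lin}
F.~Lin, M.~Wang, H.~Su, and A.~Tayebi. Distributed hybrid feedback for global pose synchronization of multiple rigid body systems on $SE(3)$. arXiv:2603.22773, 2026.

\bibitem[Lin et~al.(2026b)]{lin2}
F.~Lin, M.~Wang, H.~Su, Z.~Zeng, and A.~Tayebi. Distributed global pose synchronization for heterogeneous multiple rigid body systems on $SE(3)$. arXiv:2611.12851, 2026.

\bibitem[Mariano et~al.(2023)]{mariano}
S.~Mariano, R.~Bertollo, R.~Postoyan, and L.~Zaccarian. Hybrid coupling rules for leaderless heterogeneous oscillators: uniform global asymptotic and finite-time synchronization. arXiv:2308.13155, 2023.

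\bibitem[Mayhew et~al.(2012)]{mayhew}
C.G. Mayhew, R.G. Sanfelice, J.~Sheng, M.~Arcak, and A.R. Teel. Quaternion-based hybrid feedback for robust global attitude synchronization. \emph{IEEE Transactions on Automatic Control}, 57(8), 2012.

\bibitem[Moreau(2005)]{moreau}
L.~Moreau. Stability of multiagent systems with time-dependent communication links. \emph{IEEE Transactions on Automatic Control}, 50(2), 2005.

\bibitem[Ren and Beard(2005)]{ren}
W.~Ren and R.W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. \emph{IEEE Transactions on Automatic Control}, 50(5), 2005.

\bibitem[Roza et~al.(2015)]{roza}
A.~Roza, M.~Maggiore, and L.~Scardovi. Local and distributed rendezvous of underactuated rigid bodies. arXiv:1509.07022, 2015.

\bibitem[Rybicki and Verbitsky(2026)]{rybicki}
J.~Rybicki and Y.~Verbitsky. Solvability of approximate agreement on graphs and simplicial complexes. arXiv:2606.24666, 2026.

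\bibitem[Sarlette and Sepulchre(2009)]{sarlette}
A.~Sarlette and R.~Sepulchre. Consensus optimization on manifolds. \emph{SIAM Journal on Control and Optimization}, 48(1), 2009.

\bibitem[Thunberg et~al.(2016)]{thunberg}
J.~Thunberg, J.~Goncalves, and X.~Hu. Consensus and formation control on $SE(3)$ for switching topologies. \emph{Automatica}, 66, 2016.

\end{thebibliography}
\end{document}
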